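\documentclass[draftcls,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\eps}{\epsilon}
\newcommand{\Err}{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks
\numberwithin{equation}{section}

\title{Exact asymptotics of the worst converter error in droop controlled DC microgrids with perturbed or added lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A resistive DC microgrid with constant impedance loads at its converter nodes is considered. Each line resistance may lie between $a^2$ and $b^2$ times its nominal value, where $0\le a<b$, $a^2+b^2\le2$, and $a=0$ permits new lines. The error of interest is the steady current sharing error under decentralized droop control, or the steady voltage imbalance under cooperative droop control, scaled to be at most one when all lines are open. Suppose that it is at most $\eps$ on the nominal network. Its largest possible value at a converter, over all topologies of weighted size $N$, is determined up to a factor $1+o(1)$ as $\eps\to0$ and $N\to\infty$ at any relative rate. With $\eta=b-a$, this value starts as $\eta\sqrt\eps\tanh((a+b)N\sqrt\eps/2)$, passes through an explicit transition, and ends as $\sqrt{1-N^{-\eta^2\eps/2}}$. Hence no nominal accuracy and no positive line tolerance improve the open-line bound uniformly in the size. In contrast, the worst root mean square error over all sizes is asymptotically $\eta\sqrt\eps/2$. Bounds valid for every $N$ and $\eps$ are also given, and a radial example is solved in closed form.
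\end{abstract}

\section{Introduction}
The converters of a DC microgrid should supply the load in proportion to their ratings. Droop control does this approximately and without communication. A cooperative secondary layer does it exactly, at the price of unequal node voltages. In either case a steady error remains, and it depends on the line resistances. These vary with temperature and installation, and the topology changes when ties are closed.

The influence of line resistances on droop control is analyzed for given networks in \cite{HU,BB}. Xiang, Wang, Li and Wei \cite{XWLW} give the steady states of both controllers on a general network. Their Lemma~2 states a bound on the sharing error in which no line conductance appears, and their Corollary~1 tells when cooperative control leaves the voltages equal. Later work treats consensus-based current sharing with voltage balancing \cite{Tucci} and line-independent voltage stabilization \cite{Sadabadi}.

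One would expect a much better bound when the lines are known within a tolerance and the nominal network performs well. The obstacle is that errors need not be monotone in the conductances. Such Braess effects are known for circuits \cite{CH} and for microgrid losses \cite{BZW}. For traffic networks their largest size is found in \cite{Roughgarden}.

The steady state equation also occurs in other fields. In \cite{RR}, it is shown that adding an edge can increase the variance of its solution, read as the polarization of opinions. In \cite{SWT}, the mean square effect of reweighting the edges is bounded for Laplacian smoothing. The closest result on the worst node concerns random walks. Building on \cite{Benjamini,DP}, it is proved in \cite{HP} that bounded changes of edge weights can multiply the mixing time on $n$ nodes by a factor of the optimal order $\log n$. That result holds up to constants and concerns all initial data at once. It does not say what good performance for one load pattern guarantees for that pattern.

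This paper determines that guarantee for the static model of \cite{XWLW} with fixed shunts. Let the resistances vary between $a^2$ and $b^2$ times their nominal values, with $a^2+b^2\le2$, and put $\eta=b-a$. Let the error be at most $1$ with open lines and at most $\eps$ with nominal lines. Theorem~\ref{th1} bounds the whole distribution of the errors over the converters, independently of topology and size. Theorem~\ref{th2} finds the worst converter error, with its exact leading constant, in every regime in which $\eps\to0$ and the size $N\to\infty$. The orders are $N\eps$ for small $N\sqrt\eps$, then $\sqrt{\eps\ln(N\sqrt\eps)}$, and finally $1$ when $\ln N$ is of order $1/\eps$. Radial feeders are asymptotically extremal before the last regime, and explicit meshes are so in it.

The remaining sections are arranged in the order of the argument. Section~\ref{sec2} gives the model and the bounds for finite networks. Section~\ref{sec3} determines the worst case. Section~\ref{sec4} works out an example, and Section~\ref{sec5} concludes.

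\section{Steady state with perturbed lines}\label{sec2}
\subsection{Model}
As in \cite{XWLW}, the currents and voltages of $n$ converter nodes satisfy $I=(Y_s+Y_c)U$. Here $Y_s=\diag(G_{ii})$ holds the positive load conductances, and $Y_c$ is the Laplacian of the branch conductances $G_{ij}=G_{ji}\ge0$. The rating of converter $i$ is $I_i^{max}$. Both controllers lead to an equation
\begin{equation}\label{eq:common}
(W+Y_c)z=Wz^0,\qquad W=\diag(w_1,\dots,w_n).
\end{equation}

Under decentralized droop control, $u_i=u^d-R_iI_i$, with a common rated voltage $u^d$ and with $R_iI_i^{max}=\bar u$. Substitution gives \eqref{eq:common} for the current ratios:
\begin{equation}
z_i=\frac{I_i}{I_i^{max}},\qquad w_i=R_i^{-1}+G_{ii},\qquad z_i^0=\frac{u^dG_{ii}}{\bar u w_i}.
\end{equation}
Under cooperative droop control, the steady currents are $I_i=r_cI_i^{max}$ \cite[Theorem~2]{XWLW}. For $r_c\neq0$ this gives \eqref{eq:common} for the voltages:
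\begin{equation}
z_i=\frac{u_i}{r_c},\qquad w_i=G_{ii},\qquad z_i^0=\frac{I_i^{max}}{G_{ii}}.
\end{equation}

The vector $z^0$ is the solution with all lines open. The $w$-weighted mean $\bar z$ of $z$ equals that of $z^0$, whatever the lines are. Thus $z_i-\bar z$ is the sharing error in the first case. In the second it is $\bar z$ times the relative deviation of $u_i$ from the weighted mean voltage. Let $\Delta>0$ bound $|z_i^0-\bar z|$ and put $p_i=(z^0_i-\bar z)/\Delta$.

The actual network has the same shunts, and branch conductances $G'_{ij}$ with Laplacian $Y_c'$. It is assumed that
\begin{equation}\label{eq:tol}
a^2G'_{ij}\le G_{ij}\le b^2G'_{ij},\qquad i\ne j,
\end{equation}
where $0\le a<b$ and $a^2+b^2\le2$ are fixed. A symmetric resistance tolerance has $a^2+b^2=2$. Arbitrary reinforcement, including new lines, has $a=0$ and $b=1$. The scaled nominal and actual errors $x$ and $y$ solve
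\begin{equation}\label{eq:xy}
(W+Y_c)x=Wp,\qquad (W+Y'_c)y=Wp.
\end{equation}

For $0<\eps<1$, an \emph{instance} consists of positive weights, conductances obeying \eqref{eq:tol}, and a vector $p$ such that
\begin{equation}
\sum_iw_ip_i=0,\qquad\|p\|_\infty\le1,\qquad\|x\|_\infty\le\eps.
\end{equation}
Its \emph{size} is $N=\sum_iw_i/\min_iw_i$, which is $n$ for equal weights. The quantity to be determined is
\begin{equation}
\Err(N,\eps)=\sup\{\|y\|_\infty:\text{ instances of size at most }N\}.
\end{equation}
Since $(W+Y_c')^{-1}W$ is a stochastic matrix, $\Err\le1$. This will be called the open-line bound.

\begin{remark}
Every instance occurs under each controller. Fix $0<d<m<1/2$. For droop control take $G_{ii}=w_i(m+dp_i)$ and $R_i^{-1}=w_i-G_{ii}$. For cooperative control take $G_{ii}=w_i$ and $I_i^{max}=w_i(m+dp_i)$. The first steady state is stable by \cite[Lemma~1]{XWLW}. For the second, use connected communication, equal filters, and PI gains proportional to $1/I_i^{max}$. The system of \cite[Lemma~3]{XWLW} can then be written with symmetric positive definite mass and damping and symmetric positive semidefinite stiffness, so it is semistable \cite{BBhat}.
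\end{remark}

\begin{remark}
The line-independent bound of \cite[Lemma~2]{XWLW} is stated for currents rather than current ratios, and in that form it can fail for unequal $R_i$. For $G_{11}=G_{22}=0.1$, $G_{12}=10$, $R_1=0.1$ and $R_2=0.3$, one has $I/u^d=(0.703,0.301)/5.1003$. The sum of squared deviations from the mean is $3.1\times10^{-3}$, while the stated bound is $3.8\times10^{-4}$. The open-line bound is therefore used as the reference here.
\end{remark}

\subsection{Error bounds}
A \emph{line} is a pair with $G'_{ij}>0$. For an oriented line $(i,j)$, write $G$ and $G'$ for its conductances and put
\begin{equation*}
\rho=G/G'\in[a^2,b^2],\quad X=x_i-x_j,\quad Z=y_i-y_j,\quad P_{ij}=GX-G'Z.
\end{equation*}
A sum without an index runs once over each line. By \eqref{eq:xy}, for all vectors $\phi$ and $\psi$,
\begin{equation}\label{eq:parts}
\sum_iw_i(p_i-x_i)\psi_i=\sum GX(\psi_i-\psi_j),\qquad
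\sum_iw_i(p_i-y_i)\phi_i=\sum G'Z(\phi_i-\phi_j).
\end{equation}
Also, $P$ is a flow with divergence
\begin{equation}\label{eq:div}
\sum_jP_{ij}=w_i(y_i-x_i).
\end{equation}
Put $\eta=b-a$ and $\gamma=(a^2+b^2)/2$, so that $ab\le\gamma\le1$. The tolerance enters through $|\rho-\gamma|\le(b^2-a^2)/2$ and
\begin{equation}\label{eq:disc}
(\rho-ab)^2-\eta^2\rho=(\rho+ab)^2-(a+b)^2\rho=(\rho-a^2)(\rho-b^2)\le0.
\end{equation}
Call $(i,j)$ an \emph{arc} if $P_{ij}>0$.

\begin{lemma}\label{lem1}
Along a directed path of $l$ arcs from $o$ to $j$,
\begin{equation}\label{eq:path}
y_o-y_j\le\gamma(x_o-x_j)+(b^2-a^2)\eps l.
\end{equation}
If $0<d<\max_iy_i-\eps$, then at least $(d-2\eps)/((b^2-a^2)\eps)$ nodes have $y_j\ge\max_iy_i-d$.
\end{lemma}
\begin{IEEEproof}
On an arc, $Z<\rho X\le\gamma X+(b^2-a^2)\eps$. Summation gives \eqref{eq:path}. Let $o$ maximize $y$ and let $S$ be the set reachable from $o$. No arc leaves $S$, so \eqref{eq:div} gives
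\begin{equation}\label{eq:reach}
\sum_{j\in S}w_j(y_j-x_j)\le0.
\end{equation}
Hence a simple directed path leads from $o$ to a node with $y_j\le\eps$. Apply \eqref{eq:path} to its first node with $y_j<y_o-d$, and count the preceding nodes.
\end{IEEEproof}

Let $\langle\phi,\psi\rangle=\sum_iw_i\phi_i\psi_i/\sum_iw_i$, with norm $\|\cdot\|_2$. The main assertion below is B2). Its proof uses the Herbst differential inequality for an exponential moment \cite{Ledoux}, obtained by summation by parts as in \cite{Chatterjee}. The exact exponent comes from test functions that depend on both $x$ and $y$. Assertion B1) is an energy estimate of the kind found in \cite{SWT}.

\begin{theorem}\label{th1}
Every instance of size $N$ satisfies the following bounds.
\begin{enumerate}
\item[B1)] $\|y\|_2\le\|x\|_2+\frac\eta2\sqrt{\|x\|_2(\|p\|_2-\|x\|_2)}\le\eps+\frac\eta2\sqrt\eps$.
\item[B2)] For $0\le s<1$, the nodes with $y_i\ge\eps+(1-\eps)s$ carry at most the fraction
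\begin{equation}\label{eq:tail}
(1-s^2)^{2(1-\eps)/(\eta^2\eps)}
\end{equation}
of the total weight, and the same holds for $-y$. In particular,
\begin{equation}\label{eq:max}
\|y\|_\infty\le\eps+(1-\eps)\sqrt{1-N^{-\eta^2\eps/(2(1-\eps))}}.
\end{equation}
\item[B3)] $\|y\|_\infty\le\eps+\frac12(b^2-a^2)(N-1)\eps$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Replacing $p$ by $-p$ changes the signs of $x$ and $y$, so upper estimates suffice.

B1) Maximizing over $Z$ and using \eqref{eq:disc} gives
\begin{equation*}
(\rho X-Z)(Z-abX)\le\tfrac14(\rho-ab)^2X^2\le\tfrac14\eta^2\rho X^2.
\end{equation*}
Multiply by $G'$ and sum. By \eqref{eq:parts}, $\langle y-x,y-abx\rangle\le\frac14\eta^2\langle p-x,x\rangle$. Completing the square,
\begin{equation*}
\Big\|y-\frac{1+ab}2x\Big\|_2^2\le\frac{(1-ab)^2}4\|x\|_2^2+\frac{\eta^2}4\langle p-x,x\rangle.
\end{equation*}
Since $0\le\langle p-x,x\rangle\le\|x\|_2(\|p\|_2-\|x\|_2)$, the triangle inequality gives B1).

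B2) For scalars $x,y$ with $\xi=x/\eps\in[-1,1]$, define
\begin{equation*}
t=\frac{4s}{\eta^2\eps(1-s^2)},\quad q=\frac{4ab}{\eta^2},\quad h=\frac{1-s^2}{1+s\xi},\quad
\phi=e^{ty}\Big(\frac{1+s}{1+s\xi}\Big)^{q},\quad\psi=h\phi.
\end{equation*}
Because $s/(\eps(1+s\xi))=\eta^2th/4$, the partial derivatives are
\begin{equation*}
\phi_y=t\phi,\quad\phi_x=-ab\,th\phi,\quad\psi_y=th\phi,\quad\psi_x=-\tfrac14(a+b)^2th^2\phi.
\end{equation*}
Therefore
\begin{equation}\label{eq:form}
Z(\phi_xX+\phi_yZ)-\rho X(\psi_xX+\psi_yZ)
=t\phi\big[Z^2-(\rho+ab)hXZ+\tfrac14\rho(a+b)^2h^2X^2\big].
\end{equation}
This is nonnegative by \eqref{eq:disc}. Integrating \eqref{eq:form} along the segment from $(x_j,y_j)$ to $(x_i,y_i)$ gives $G'Z(\phi_i-\phi_j)\ge GX(\psi_i-\psi_j)$ on every line. By \eqref{eq:parts} and $|1-h|\le s$,
\begin{equation}\label{eq:tilt}
\sum_iw_i\phi_iy_i\le\sum_iw_i\phi_i\big(p_i(1-h_i)+x_ih_i\big)\le\sum_iw_i\phi_i(s+x_ih_i).
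\end{equation}

Scale weights and conductances so that $\sum_iw_i=1$, and let $M(s)=\sum_iw_i\phi_i$. Put
\begin{equation*}
g_i=\frac1{1+s}-\frac{\xi_i}{1+s\xi_i}\ge0.
\end{equation*}
Then $\partial_s\ln\phi_i=t'y_i+qg_i$ and $x_ih_i=\eps(1-s)-\eps(1-s^2)g_i$. Moreover $\eps(1-s^2)t'\ge4/\eta^2\ge q$. Thus \eqref{eq:tilt} gives $M'\le t'(\eps+(1-\eps)s)M$. Since $M(0)=1$, integration by parts yields
\begin{equation*}
\ln M(s)\le t\,(\eps+(1-\eps)s)+\frac{2(1-\eps)}{\eta^2\eps}\ln(1-s^2).
\end{equation*}
As $\phi_i\ge e^{ty_i}$, Markov's inequality gives \eqref{eq:tail}. Each node carries at least the fraction $1/N$, and \eqref{eq:max} follows.

B3) Scale so that $\min_iw_i=1$, and take $o$ and $S$ as in Lemma~\ref{lem1}. Order $S$ by the directed distance $l_j$ from $o$. Then $l_j$ is at most the total weight of the nodes before $j$. With $w_S=\sum_{j\in S}w_j$,
\begin{equation*}
\sum_{j\in S}w_jl_j\le\frac12\Big(w_S^2-\sum_{j\in S}w_j^2\Big)\le\frac12w_S(N-1).
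\end{equation*}
Average \eqref{eq:path} over $S$ and use \eqref{eq:reach}. If $x_S$ is the weighted mean of $x$ on $S$, then
$y_o\le\gamma x_o+(1-\gamma)x_S+\frac12(b^2-a^2)(N-1)\eps$, which gives B3).
\end{IEEEproof}

\begin{remark}
By B2), the weight fraction with $|y_i|\ge\eps+d$ is at most $2e^{-2d^2/(\eta^2\eps)}$. So for every finite $q\ge1$, the weighted $\ell^q$ mean of $y$ is at most $\eps+O(\eta\sqrt{q\eps})$, whatever the size is.
\end{remark}

\section{Worst-case error}\label{sec3}
Bounds B2) and B3) lose a constant factor when $N$ is of order $\eps^{-1/2}$. The transition there is described by
\begin{equation}\label{eq:F}
F(V)=\int_{-V}^V\kappa(V^2-v^2)\,dv,\qquad
\kappa(z)=\begin{cases}(1-z)^{-1/2},&0\le z\le3/4,\\ 2e^{2z-3/2},&z\ge3/4.\end{cases}
\end{equation}
The function $F$ is continuous, and $F(V)/V$ is increasing. Direct integration gives $F(V)=2\artanh V$ for $V^2\le3/4$, and $F(V)$ is of order $e^{2V^2}$ for large $V$. Hence
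\begin{equation}\label{eq:Finv}
F^{-1}(\nu)=\tanh\frac\nu2\ \text{ for }\nu\le2\ln(2+\sqrt3),\qquad
F^{-1}(\nu)\sim\sqrt{\tfrac12\ln\nu}\ \text{ as }\nu\to\infty.
\end{equation}
The proofs use the functions
\begin{equation}
f(J)=\begin{cases}1/(1-J),&0\le J\le1/2,\\4J,&J\ge1/2,\end{cases}\qquad
H(J)=\int_0^J\frac{2\,dj}{f(j)},
\end{equation}
which satisfy $\kappa(H(J))=f(J)$. In scaled units, $f(J)$ will be the least node weight per unit of error that lets the flow $P$ carry an amount $J$ from larger to smaller errors.

\subsection{Upper bound in the transition}
\begin{lemma}\label{lem2}
For a sequence of instances with $\eps\to0$ and $\limsup(a+b)N\sqrt\eps\le\nu<\infty$,
\begin{equation*}
\limsup\frac{\|y\|_\infty}{\eta\sqrt\eps}\le F^{-1}(\nu).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Assume $\min_iw_i=1$ and $\|y\|_\infty=\max_iy_i$. Put $v_i=y_i/(\eta\sqrt\eps)$, and let the measure $\mu_\eps$ place mass $(a+b)\sqrt\eps\,w_i$ at each $v_i$. The $v_i$ are bounded by B3). Pass to a subsequence on which $\max_iv_i$ tends to its upper limit $V$ and $\mu_\eps$ tends weakly to a measure $\mu$. Then $\mu$ has mean zero and mass at most $\nu$. One may assume $V>0$. For $t\ge0$ put
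\begin{equation*}
J(t)=\int_{(t,\infty)}v\,d\mu(v).
\end{equation*}
Lemma~\ref{lem1} gives $\mu([t,\infty))\ge V-t$ for $0<t<V$, so $J>0$ on $[0,V)$.

Fix $0<t_1<t_2$ with $J(t_2)>0$, and let $S=\{i:t_1\le v_i\le t_2\}$. The rest of the proof has three steps.

i) \emph{Energy inside $S$.} By \eqref{eq:parts},
\begin{equation*}
\sum GX^2\le\eps N,\qquad\sum G'Z^2-\sum GXZ=\sum_iw_i(x_i-y_i)y_i\le\eps^2N.
\end{equation*}
With $G\le b^2G'$, the Cauchy--Schwarz inequality shows that $\sum G'Z^2$ and $\sum G|XZ|$ are $O(\eps N)=O(\sqrt\eps)$.

Let $\chi\ge0$ be a bounded Lipschitz function equal to $1$ on $[t_1,t_2]$. For $\psi_i=x_i\chi(v_i)$ one has
$\psi_i-\psi_j=X(\chi(v_i)+\chi(v_j))/2+O(\sqrt\eps|Z|)$.
Let $E_S$ be the sum of $GX^2$ over the lines with both ends in $S$. Then \eqref{eq:parts} gives $E_S\le\eps\sum_iw_i\chi(v_i)+O(\eps)$. Take the limit, and then let $\chi$ decrease to the indicator of $[t_1,t_2]$. This gives
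\begin{equation}\label{eq:local}
\limsup\frac{E_S}{\sqrt\eps}\le\frac{\mu([t_1,t_2])}{a+b}.
\end{equation}

ii) \emph{Flow across $S$.} Decompose $P$ by Fact~1 of the Appendix. For small $\eps$, the paths starting at nodes with $v_i>t_2$ carry the amount
\begin{equation*}
Q=\sum_{v_i>t_2}w_i(y_i-x_i),\qquad\liminf Q\ge\frac{\eta J(t_2)}{a+b}.
\end{equation*}
They end at nodes with $y_i<\eps$, hence with $v_i<t_1$. An arc lowers $y$ by at most $2b^2\eps$. So each of these paths has a simple subpath inside $S$ along which $y$ falls by at least $\eta\sqrt\eps(t_2-t_1)-4b^2\eps$. Let $\tilde P$ be the superposition of the subpaths. Then $0\le\tilde P\le P$ on the arcs, and
\begin{equation*}
\sum\tilde PZ\ge Q\big(\eta\sqrt\eps(t_2-t_1)-4b^2\eps\big),\qquad
\Big|\sum\tilde PX\Big|\le2\eps Q,\qquad\sum\tilde P\le Q\sum_{i\in S}w_i.
\end{equation*}

On an arc, $Z\le\rho X-\tilde P/G'$. For $\theta\in[0,1]$, \eqref{eq:disc} gives
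$\theta(\rho-ab)X\tilde P-\tilde P^2/G'\le\theta^2\eta^2GX^2/4$. Therefore
\begin{equation*}
\tilde PZ\le\big(\theta ab+(1-\theta)\gamma\big)\tilde PX+(1-\theta)(b^2-a^2)\eps\tilde P+\tfrac14\theta^2\eta^2GX^2.
\end{equation*}
Sum over the arcs inside $S$, divide by $Q\eta\sqrt\eps$, and use \eqref{eq:local}. In the limit,
\begin{equation*}
t_2-t_1\le\Big(1-\theta+\frac{\theta^2}{4J(t_2)}\Big)\mu([t_1,t_2]).
\end{equation*}
The choice $\theta=\min\{1,2J(t_2)\}$ yields
\begin{equation}\label{eq:density}
\mu([t_1,t_2])\ge(t_2-t_1)f(J(t_2)).
\end{equation}

iii) \emph{Total mass.} By \eqref{eq:density}, $-J'(t)\ge tf(J(t))$ for almost every $t$ with $J(t)>0$. Put $V_0^2=H(J(0))$. The function $H(J(t))$ is nonincreasing, so
\begin{equation*}
t^2\le V_0^2-H(J(t))\quad\text{whenever }J(t)>0.
\end{equation*}
In particular $V\le V_0$. For $0<j<J(0)$, let $t(j)=\sup\{t:J(t)>j\}$. Then $t(j)^2\le V_0^2-H(j)$, and $t(\cdot)$ carries Lebesgue measure to the measure $v\,d\mu(v)$ on $(0,\infty)$. Substituting $v^2=V_0^2-H(j)$,
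\begin{equation*}
\mu((0,\infty))=\int_0^{J(0)}\frac{dj}{t(j)}\ge\int_0^{V_0}\kappa(V_0^2-v^2)\,dv=\frac{F(V_0)}2.
\end{equation*}
The same argument applies to $-p$, with the same $J(0)$ because $\mu$ has mean zero. Hence $\nu\ge F(V_0)\ge F(V)$.
\end{IEEEproof}

\subsection{Extremal networks}
The two constructions below need only $0<a<b$. A line has \emph{type $a$} if $G'=G/a^2$, and \emph{type $b$} if $G'=G/b^2$. The two types alternate like the two metals of a thermopile, so that nominal differences of order $\eps$ add up in the actual network.

Only half of each network is described. It has one line to a ground at which $x=y=0$. To complete it, take a second copy with $p,x,y$ negated, and replace the two ground lines by their series connection. The result is connected, satisfies \eqref{eq:xy}, and has $\sum_iw_ip_i=0$.

In both constructions $x$ is prescribed first. With $D_i$ the net nominal current leaving node $i$ through its lines, set
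\begin{equation}\label{eq:defp}
p_i=x_i+D_i/w_i.
\end{equation}
Then the nominal equation holds, and $|p_i|\le1$ whenever $|D_i|\le(1-\eps)w_i$.

\begin{lemma}\label{lem3}
Let $a>0$ and $0<\delta<1/2$. Suppose that $\eps\to0$, $V/\sqrt\eps\to\infty$ and $V\sqrt\eps\to0$. For small $\eps$ there is an instance on a path with
\begin{equation*}
(a+b)N\sqrt\eps\le(1+o(1))F(V),\qquad\|y\|_\infty\ge(1-\delta-o(1))\eta\sqrt\eps\,V.
\end{equation*}
Its weights are equal if $V^2\le3/4$.
\end{lemma}
\begin{IEEEproof}
Define $J(v)$ on $[0,V]$ by $H(J(v))=V^2-v^2$, and write $f$ for $f(J(v))$. Then $J'=-vf$. Put
\begin{equation*}
\omega(v)=\max\{1,2J(v)\},\qquad r(v)=\max\{\delta,\min\{J(v),1/2\}\}.
\end{equation*}
The function $\omega=\max\{1,f/2\}$ is nonincreasing, and
\begin{equation}\label{eq:profile}
J\le r\omega,\qquad\frac\omega{1-r}\le\frac f{1-\delta},\qquad|(\ln f)'|\le4V,\qquad\int_t^Vf\,dv\le3\omega(t).
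\end{equation}
For the last inequality, split the integral at $v=1$ to bound it by $f(J(t))+J(t)$.

Let $h=2(a+b)\sqrt\eps/(1-\delta)$ and $v_0=0$. For $k\ge1$ put
\begin{equation*}
r_k=r(v_{k-1}),\qquad\omega_k=\omega(v_{k-1}),\qquad v_k=v_{k-1}+h(1-r_k),
\end{equation*}
and let $K$ be the last index with $v_K\le V$. Then $K\to\infty$. Set $r_0=r_1$ and $\omega_0=\omega_1$. Since $Vh\to0$, \eqref{eq:profile} gives $\omega_k\sim\omega_0$ for each fixed $k$. It also gives, uniformly in $1\le k\le K$,
\begin{equation}\label{eq:riemann}
(1-\delta)h\omega_k\le(1+o(1))\int_{v_{k-1}}^{v_k}f\,dv.
\end{equation}

The half path is: ground, $0^+,1^-,1^+,\dots,K^-,K^+$. Node $k^\pm$ has weight $\omega_k$ and $x=\pm\eps$. The line that ends at $k^-$ in this order has type $a$, the line that ends at $k^+$ has type $b$, and both have index $k$. Define $y$ by prescribing, on a line of index $k$,
\begin{equation*}
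Z/X=a(a+r_k\eta)\ \text{ for type }a,\qquad Z/X=b(b-r_k\eta)\ \text{ for type }b.
\end{equation*}
Then $y_{k^+}-y_{(k-1)^+}=2\eps(1-r_k)(b^2-a^2)$, and so
\begin{equation}\label{eq:yk}
y_{k^\pm}=(1-\delta)\eta\sqrt\eps\,v_k+O(\eps).
\end{equation}

For each line, let $T$ be the sum of $w_i(y_i-x_i)$ over the nodes on the side away from the ground. One has $y_{k^\pm}-x_{k^\pm}\ge\eps((b^2-a^2)k-O(1))$. So only boundedly many terms are negative. Since $\omega_k\sim\omega_0$ for fixed $k$, the next boundedly many terms outweigh them. Hence $T>0$ on every line for small $\eps$. Choose
\begin{equation*}
G=\frac{aT}{r_k\eta|X|}\ \text{ for type }a,\qquad G=\frac{bT}{r_k\eta|X|}\ \text{ for type }b.
\end{equation*}
Orient the lines toward the ground. Then $X<0$ for type $a$ and $X>0$ for type $b$, and in both cases $GX-G'Z=T$. Thus \eqref{eq:div} holds, and \eqref{eq:defp} makes both equations \eqref{eq:xy} true.

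It remains to check $|p_i|\le1$. For a line of index $k\ge1$, \eqref{eq:profile}--\eqref{eq:yk} and $r_k\ge\delta$ give
\begin{align*}
\frac{a+b}\eta T&\le(1-\delta)^2\sum_{l=k}^Kh\omega_l\big(v_l+O(\sqrt\eps)\big)\\
&\le(1-\delta+o(1))\int_{v_{k-1}}^V\big(v+O(\sqrt\eps)\big)f\,dv
\le(1-\delta+o(1))r_k\omega_k.
\end{align*}
The final bound also holds for $k=0$, where one more term $O(\eps\omega_0)$ occurs. Node $k^\pm$ meets at most one line of each type, with index $k$ or $k+1$. Hence $|D_i|\le(1-\delta+o(1))w_i\le(1-\eps)w_i$.

All weights are at least $1$, and they equal $1$ if $V^2\le3/4$. The total weight of the full path is $(4+o(1))\sum_{k=1}^K\omega_k$, so \eqref{eq:riemann} gives the bound on $N$. The bound on $y$ follows from \eqref{eq:yk} and $v_K>V-h$.
\end{IEEEproof}

For errors of order one, the nominal range $[-\eps,\eps]$ is crossed in many small steps, and the path is replaced by a mesh.

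\begin{lemma}\label{lem4}
Let $a>0$, $0<s_*<1$ and $C>\frac2{\eta^2}\ln\frac1{1-s_*^2}$. For small $\eps$ there is a connected instance with equal weights, $\eps\ln N\le C$ and $\|y\|_\infty\ge s_*-O(\eps)$.
\end{lemma}
\begin{IEEEproof}
Fix a large integer $B$, and then a large integer $m$. The constants in $O(\cdot)$ may depend on both. The half network has blocks $l=1,\dots,B$. Put $s_l=ls_*/B$ for $0\le l\le B$.

i) \emph{The blocks.} In block $l$ write $s=s_l$, and define $\theta>1$ and $\lambda>1$ by
\begin{equation*}
\theta^m=\frac{1+s}{1-s},\qquad\theta-1=\frac\eta{a+b}\,\frac{\lambda-1}{\lambda+1}.
\end{equation*}
This is possible for large $m$, and $\lambda\to1$ as $m\to\infty$. Put
\begin{equation*}
A=\frac{a+b\lambda}{a+b}=\frac{\theta(1+\lambda)}2,\qquad
d_j=\frac{(1-s)(\theta-1)}s\,\theta^j,\qquad
\ell=\frac{\eta(1-s^2)}{2s}\,\frac{\lambda-1}{\lambda+1}.
\end{equation*}
Then $d_0+\dots+d_{m-1}=2$ and $2\ell/d_j=(a+b)(1+s)\theta^{-j}$.

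The nodes are $(j,k)$, with rows $0\le j\le m$ and columns $0\le k\le K=\lfloor s_*/(B\eps\ell\eta)\rfloor$. Prescribe $x$ and a trial vector $\tilde y$ by
\begin{equation*}
x_{(j,k)}=\eps(-1+d_0+\dots+d_{j-1}),\qquad\tilde y_{(j,k)}=s_{l-1}+\eps\ell(aj+\eta k).
\end{equation*}
Column $k$ has the scale $\zeta_k=\zeta_0\lambda^{-k}$. In the first block $\zeta_0=1$. In each later block, $\zeta_0$ is the last scale of the preceding one. Whenever both ends exist, join
\begin{align*}
&(j,k)\text{ to }(j+1,k)&&\text{by a line of type }a\text{ with }G=a\zeta_kA^j/(\eps d_j),\\
&(j,k)\text{ to }(j+1,k+1)&&\text{by a line of type }b\text{ with }G=b\zeta_kA^j/(\eps d_j).
\end{align*}
Finally, join $(0,0)$ by a line of type $b$ with $G=\zeta_0/\eps$ to a node in the last column of the preceding block, or to the ground if $l=1$. Both $x$ and $\tilde y$ change by $O(\eps)$ along every line.

Let $\zeta(i)$ be the scale of node $i$, and put $w_0=\eps\min_i\zeta(i)$. Take for $w_i$ the least positive integer multiple of $w_0$ that is at least $|D_i|/(1-\eps)$, and define $p$ by \eqref{eq:defp}. Then $|p_i|\le1$, $|D_i|=O(\zeta(i))$ and $w_i=|D_i|+O(\eps\zeta(i))$.

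ii) \emph{The actual error.} Let $D'_i$ be the net current that $\tilde y$ drives out of node $i$ through the actual lines. Consider a node $(j,k)$ with $0<k<K$. The nominal current arriving from row $j+1$ is $(a+b)\zeta_kA^j$. The one leaving to row $j-1$ is $(a+b\lambda)\zeta_kA^{j-1}$, which is the same amount. The corresponding currents of $\tilde y$ are $2\zeta_kA^j\ell/d_j$ and $(1+\lambda)\zeta_kA^{j-1}\ell/d_{j-1}$. Each equals $(1+s)\theta^{-j}$ times the nominal amount.

It follows that $D_i=D_i'=0$ for $0<j<m$. In row $0$, $D'_i=(1+s)D_i<0$. In row $m$, $D'_i=(1-s)D_i>0$. In all three cases $D'_i-D_i=-s|D_i|$. Since $\tilde y_i-x_i\le s+O(\eps)$, the residual of $\tilde y$ satisfies
\begin{equation*}
e_i:=w_i(\tilde y_i-p_i)+D_i'=w_i(\tilde y_i-x_i)+D'_i-D_i\le O(\eps\zeta(i))
\end{equation*}
at these $O(1/\eps)$ nodes. At the $O(1)$ nodes in first and last columns, $e_i=O(\zeta(i))$.

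Now $\tilde y-y=\Gamma e$, where $\Gamma$ is the inverse of $W+Y'_c$ on the grounded half network. There is a path from $i$ to the ground that uses $O(1)$ lines in the column of $i$ and in each earlier column. The lines at a column of scale $\zeta$ have resistance $O(\eps/\zeta)$, and the scales grow geometrically toward the ground. Fact~2 therefore gives $0\le\Gamma_{oi}\le O(\eps/\zeta(i))$ for every $o$. Consequently
\begin{equation*}
\tilde y_o-y_o\le O(1/\eps)\,O(\eps^2)+O(1)\,O(\eps)=O(\eps).
\end{equation*}
In the last column of block $B$, this gives $y_o\ge s_*-O(\eps)$.

iii) \emph{The size.} The total weight is $O(1)$. Split node $i$ into $n_i=w_i/w_0$ nodes of weight $w_0$, all with the same $p_i$. Divide each line $(i,j)$ equally among the $n_in_j$ pairs of copies. This preserves $x$ and $y$, and gives an instance with equal weights and $N=O(1/w_0)$. Marking the block by a subscript,
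\begin{equation*}
\eps\ln N\le o(1)+\frac{s_*}B\sum_{l=1}^B\frac{\ln\lambda_l}{\ell_l\eta}.
\end{equation*}
As $m\to\infty$, the summand tends to $4s_l/(\eta^2(1-s_l^2))$. As $B\to\infty$, the resulting Riemann sum tends to $\frac2{\eta^2}\ln\frac1{1-s_*^2}<C$. This completes the proof.
\end{IEEEproof}

\subsection{Asymptotic value}
\begin{theorem}\label{th2}
Fix $0\le a<b$ with $a^2+b^2\le2$, and let $\eps\to0$ and $N\to\infty$.
\begin{enumerate}
\item[c1)] If $\eps\ln N\to0$, then, with $F$ given by \eqref{eq:F},
\begin{equation}\label{eq:c1}
\Err(N,\eps)\sim\eta\sqrt\eps\;F^{-1}\big((a+b)N\sqrt\eps\big).
\end{equation}
\item[c2)] If $\eps\ln N$ is bounded away from zero, then
\begin{equation}\label{eq:c2}
\Err(N,\eps)\sim\sqrt{1-N^{-\eta^2\eps/2}}.
\end{equation}
\end{enumerate}
The first value is asymptotically attained on paths, and the second on connected networks with equal weights.
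\end{theorem}
\begin{IEEEproof}
For the lower bounds one may assume $a>0$. Indeed, an instance for a small positive $a$ is also one for $a=0$, and the loss in \eqref{eq:c1} and \eqref{eq:c2} is a factor that tends to $1$ with $a\to0$.

c1) Put $\nu=(a+b)N\sqrt\eps$ and $V=(1-\delta)F^{-1}(\nu)$. By \eqref{eq:Finv}, $V/\sqrt\eps\to\infty$ and $V\sqrt\eps\to0$. Since $F(V)/V$ is increasing, $F(V)\le(1-\delta)\nu$. So the path of Lemma~\ref{lem3} eventually has size at most $N$. Letting $\delta\to0$ gives the lower bound.

For the upper bound it suffices to treat subsequences on which $\nu$ converges in $[0,\infty]$. If $\nu\to0$, B3) gives $(1+o(1))\eta\sqrt\eps\,\nu/2$, as required by \eqref{eq:Finv}. If the limit is finite and positive, Lemma~\ref{lem2} applies.

Let $\nu\to\infty$, and suppose that $\max_iy_i>\sqrt\eps+\eps$. For small $\eps$, Lemma~\ref{lem1} gives at least $1/(4\sqrt\eps)$ nodes within $\sqrt\eps$ of the maximum. They carry at least the fraction $1/(4N\sqrt\eps)$ of the weight. By \eqref{eq:tail} and $1-s^2\le e^{-s^2}$,
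\begin{equation*}
\max_iy_i\le\sqrt\eps+\eps+\eta\sqrt{\tfrac12\eps\ln(4N\sqrt\eps)}.
\end{equation*}
This bound holds trivially for smaller maxima, and it holds for $-y$ as well. It agrees with \eqref{eq:c1} by \eqref{eq:Finv}.

c2) The upper bound is \eqref{eq:max}. For the lower bound, pass to a subsequence with $\eps\ln N\to c\in(0,\infty]$. Lemma~\ref{lem4} gives $\liminf\Err\ge s_*$ for every $s_*<\sqrt{1-e^{-\eta^2c/2}}$.
\end{IEEEproof}

\begin{corollary}\label{cor1}
For fixed $0\le a<b$ with $a^2+b^2\le2$, the following properties hold.
\begin{enumerate}
\item[P1)] If $\eps\to0$, $N\to\infty$ and $(a+b)N\sqrt\eps\le2\ln(2+\sqrt3)$, then
$\Err\sim\eta\sqrt\eps\tanh((a+b)N\sqrt\eps/2)$, and paths with equal weights are asymptotically worst.
\item[P2)] For every $\eps\in(0,1)$, $\sup_N\Err(N,\eps)=1$, even among connected instances with equal weights.
\item[P3)] The supremum of $\|y\|_2$ over instances of all sizes is $(1+o(1))\eta\sqrt\eps/2$ as $\eps\to0$.
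\end{enumerate}
\end{corollary}
\begin{IEEEproof}
P1) Combine c1), \eqref{eq:Finv} and the last assertion of Lemma~\ref{lem3}.

P2) An instance for a smaller $\eps$ is also one for the given $\eps$. Apply c2) with $\eps\ln N\to\infty$.

P3) The upper bound is B1). For the lower bound assume $a>0$ as before, and use the path of Lemma~\ref{lem3} with $V$ fixed. By \eqref{eq:yk}, the weighted distribution of $|y_i|/((1-\delta)\eta\sqrt\eps)$ tends to the density proportional to $\omega/(1-r)$ on $[0,V]$. This function equals $2e^{2V^2-3/2}e^{-2v^2}$ for $v^2\le V^2-3/4$, and is at most $2$ elsewhere. The second moment of that density therefore tends to $1/4$ as $V\to\infty$. Finally let $\delta\to0$.
\end{IEEEproof}

\begin{remark}
P2) and P3) show how far a line-independent estimate, as sought in \cite{XWLW}, can be improved by knowing the nominal error and the line tolerance. For the worst converter there is no improvement uniform in the size, although the networks that prove this are exponentially large in $1/(\eta^2\eps)$. For the root mean square there is an improvement, but only to the square root of the nominal error.
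\end{remark}

\section{Numerical example}\label{sec4}
Consider $m$ separate pairs of nodes, all of weight $w$. The two nodes of a pair have $p=\pm1$ and are joined by the conductance $w(1-\eps)/(2\eps)$, so $x=\pm\eps$. Now tie the positive node of each pair to the negative node of the next pair, and let the tie resistances tend to zero. This is a reinforcement, with $a=0$ and $b=1$.

The result is a path of buses $k=0,\dots,m$. The inner buses have weight $2w$ and $p=0$. The end buses have weight $w$ and $p=\mp1$. Substitution in \eqref{eq:xy} verifies that
\begin{equation}\label{eq:example}
y_k=\sqrt\eps\,\frac{\sinh((2k-m)\alpha)}{\cosh(m\alpha)},\qquad\alpha=\artanh\sqrt\eps.
\end{equation}

Take droop control with $u^d=48$\,V and $\bar u=2.4$\,V. Let the loads of a pair be $2\,\Omega$ and $10\,\Omega$, with $R_i^{-1}=9.5$\,S and $9.9$\,S, and let its line have $495$\,S. Then $w=10$\,S, $\bar z=0.6$, $\Delta=0.4$ and $\eps=0.01$. The nominal current ratios are $0.6\pm0.004$.

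For $20$ converters, \eqref{eq:example} gives $\|y\|_\infty=0.0763$. Closing the ties thus moves the extreme current ratios to $0.6\pm0.031$. The asymptotic worst case P1), evaluated at these values, is $0.1\tanh1=0.0762$.

The same theory gives guarantees. With $\eps=0.01$ and a resistance tolerance of $\pm10\%$, \eqref{eq:max} shows that $\|y\|_\infty<0.029$ on every topology of size at most $1000$.

\section{Conclusion}\label{sec5}
For a fixed line tolerance with $a^2+b^2\le2$, the worst steady error of a converter has been found to leading order for small nominal error and large size, at all relative rates. The result covers current sharing under droop control and voltage imbalance under cooperative control. The matching networks are explicit.

The analysis is static, and it assumes constant impedance loads whose shunts do not change with the lines. At a given finite $N$ and $\eps$, Theorem~\ref{th1} gives upper bounds but not the exact value. That value, and the extension to constant power loads, remain open.

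\appendix
Two standard facts are used above.

\textbf{Fact 1} (flow decomposition \cite{AMO}). Let $P$ be antisymmetric with divergence $d_i=\sum_jP_{ij}$. Then $P$ is a sum of positive flows along directed cycles and simple directed paths, all using only pairs with $P_{ij}>0$. Each path starts at a node with $d_i>0$ and ends at a node with $d_i<0$. The paths starting at $i$ carry $d_i$ in total.

\textbf{Fact 2} (maximum principle and Rayleigh monotonicity \cite{DS}). Let $\Gamma$ be the inverse conductance matrix of a resistive network in which every node is connected to the ground by some path. Then $0\le\Gamma_{ji}\le\Gamma_{ii}$. The entry $\Gamma_{ii}$ is the effective resistance from $i$ to the ground, and it is at most the total resistance of any such path.

\end{document}
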